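# Transformers Can Use Unlabeled Data Optimally in Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In augmented in-context learning (ICL), a prompt holds $N$ labeled and $M$ unlabeled samples from $C$ Gaussian classes in $\mathbb R^d$. Liu and Yang constructed a four-layer transformer that estimates the class means with squared error $O(1/(N+M^{1/4}))$ after $M^{1/4}$ chain-of-thought (CoT) steps. Their argument needs well-separated classes and a number of labels that grows with $d$.

We construct a four-layer transformer whose squared error is $O(d/(N+M))$ after $O(\log(N+M))$ steps, for bounded means at any fixed separation $\Delta>0$. Its error attains the Cramér–Rao bound, including the leading constant. For failure probability $\epsilon$ it needs only $C(1+9/\Delta^2)\log(2C^2/\epsilon)$ labels in every dimension, together with a number of unlabeled samples linear in $d$. For $C\ge3$, this label count is optimal up to an absolute factor, even among estimators with unlimited unlabeled data. The main tool is a signed combination of softmax heads that cancels the noise in the prompt, so that a query attends in effect to the unobserved class means.

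## 1 Introduction

A transformer can learn a task from demonstrations in its prompt (Brown et al., 2020). Demonstrations need labels, which are usually harder to obtain than inputs. Liu and Yang (2026) therefore proposed *augmented ICL*, where the prompt also contains unlabeled inputs. For Gaussian classes, their transformer starts from the labeled class averages and refines them by expectation–maximization (EM) steps along a chain of thought.

Their guarantee has three limitations. First, it values $M$ unlabeled samples at only $M^{1/4}$ labeled ones. Second, its proof obtains local concavity of the likelihood by assuming a large separation. Third, the labeled averages must already be close to the truth. These averages have squared error of order $C^2d/N$, so $N$ must grow with the dimension. This leads to the following question.

> *Can a transformer extract all the information in the unlabeled data, using no more labels than are needed to name the classes?*

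We show that it can. Our contributions are as follows.

- **Optimal error with a short chain of thought.** We give a four-layer transformer with squared error $O((d+\log(1/\epsilon))/(N+M))$ and the efficient leading constant (Theorem 2). Its excess classification risk is $O(d/(N+M))+\epsilon$ (Corollary 1).
- **Dimension-free label complexity at any separation.** The transformer uses each labeled average as a query that retrieves the nearest true mean. The query has to be accurate only along the $C-1$ directions pointing to the other means.
- **Matching lower bounds.** No estimator improves the leading constant of the error, or improves the label count by more than an absolute factor (Theorem 3).

The table compares the two guarantees. It treats $C$, the separation, the size of the means and $\epsilon$ as fixed.

| | Liu and Yang (2026) | This paper |
|---|---|---|
| Squared error | $O(1/(N+M^{1/4}))$, $d$ fixed | $O(d/(N+M))$ |
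| Excess risk, apart from $\epsilon$ | $O((N+M^{1/4})^{-1/2})$, $d$ fixed | $O(d/(N+M))$ |
| CoT steps | $M^{1/4}$ | $O(\log(N+M))$ |
| Separation used in the proof | sufficiently large | any positive value |
| Labels used in the proof | $\Omega(d)$ | independent of $d$ |

Like the theorem they strengthen, our results concern a constructed transformer. We do not analyze training.

## 2 Related Works

**ICL with unlabeled data.** We take the data model, the CoT protocol and the gradient EM refinement from Liu and Yang (2026). Li et al. (2025) treat two symmetric classes. They show that linear attention can run power iterations, and they obtain a dimension-free error when the unlabeled sample is infinite. Lutz et al. (2026) observe that trained transformers benefit from unlabeled context. For clustering, He et al. (2025) emulate Lloyd's algorithm and reach the optimal misclustering rate, under growing separation and with an initialization computed outside the transformer. Chen et al. (2025) approximate EM and tensor power iterations. We know of no earlier transformer guarantee giving either efficiency or a dimension-free label count for general multi-class mixtures.

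**Attention as retrieval.** Ramsauer et al. (2021) view softmax attention as retrieval of stored patterns. Gabet et al. (2026) compute softmax attention on an infinite Gaussian mixture prompt and represent Bayes denoisers with two heads. They also show that iterating such a denoiser merges two poorly separated components. Smart et al. (2026) interpret attention as empirical Bayes denoising. Our identity (4) is a radial form of the Gaussian computation in Gabet et al. We extrapolate it to temperatures that no single radial head reaches. Removing Gaussian noise by signed kernels or by extrapolation is an old idea in measurement error models (Stefanski and Carroll, 1990; Cook and Stefanski, 1994).

**Learning Gaussian mixtures.** That a few labels suffice to name identifiable components goes back to Castelli and Cover (1995) and Ratsaby and Venkatesh (1995). Dan et al. (2018) obtain label bounds of order $C\log C$ for the resulting matching problem. For two symmetric classes, Ţifrea et al. (2023) determine the minimax rates, with a finer dependence on the separation than ours.

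Non-asymptotic analyses of multi-class EM usually assume a large separation (Zhao et al., 2020; Kwon and Caramanis, 2020; Segol and Nadler, 2021). Local convergence and efficiency in fixed dimension are classical (Redner and Walker, 1984). Spectral reduction of mixtures is due to Vempala and Wang (2004), and Doss et al. (2023) use it without separation.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the $i$-th unit vector. Matrices in $\mathbb R^{d\times C}$ are identified with vectors in $\mathbb R^{dC}$. Throughout, $n=N+M$ and $r=\min\{d,C\}$.

### 3.1 Transformer Architecture

Each layer consists of an attention layer followed by an MLP layer. Tokens are the columns of a matrix $\mathbf H$.

**Definition 1 (Attention layer).** An attention layer maps $\mathbf H$ to
$$\mathbf H+\sum_h\mathbf V_h\mathbf H\,\sigma\big((\mathbf K_h\mathbf H)^\top\mathbf Q_h\mathbf H\big),$$
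where $\sigma$ is the identity (linear attention) or the column-wise softmax.

**Definition 2 (MLP layer).** An MLP layer applies one fixed map to every token.

Following Liu and Yang (2026, Appendix A.1) and Kim and Suzuki (2025), we take these token-wise maps to be realized exactly. Ours use only sums, products, quotients (with $a/0:=0$) and comparisons of integer counters.

### 3.2 Augmented In-context Learning

A task is a matrix $\mathbf M=[\mu_1,\dots,\mu_C]$ with $C\ge2$. The samples are independent, with
$$y_j\sim\mathrm{Uniform}[C],\qquad x_j=\mu_{y_j}+\varepsilon_j,\qquad\varepsilon_j\sim\mathcal N(0,I_d),\qquad j\in[n].$$
Only $y_1,\dots,y_N$ are revealed. Any known common covariance reduces to this case by whitening.

The separation is $\Delta=\min_{i\ne k}\|\mu_i-\mu_k\|$. For $0<\Delta_0\le1\le R$, let
$$\mathcal M=\{\mathbf M:\ \max_i\|\mu_i\|\le R,\ \ \Delta\ge\Delta_0\}.$$
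Every task with distinct means lies in such a class.

We write $\mathrm{poly}$ for a fixed polynomial in $(C,R,1/\Delta_0)$. The letter $K$ denotes a constant that depends only on $(C,R,\Delta_0)$, is at most $\exp(\mathrm{poly})$, and may change between occurrences. It never depends on $d,N,M$ or $\epsilon$.

For $\Theta=[\theta_1,\dots,\theta_C]$, define the logits and the class posterior by
$$g_i(x;\Theta)=\langle x,\theta_i\rangle-\tfrac12\|\theta_i\|^2,\qquad p_i(x;\Theta)=\frac{e^{g_i(x;\Theta)}}{\sum_ke^{g_k(x;\Theta)}}.$$
Set $p_{ij}(\Theta)=\mathbf 1\{y_j=i\}$ for $j\le N$ and $p_{ij}(\Theta)=p_i(x_j;\Theta)$ for $j>N$.

The Fisher information $\mathcal I=\mathcal I(\mathbf M)$ of one unlabeled sample is given, for $V=[v_1,\dots,v_C]$, by
$$\langle V,\mathcal IV\rangle=\mathbb E\Big(\sum_ip_i(x;\mathbf M)\langle x-\mu_i,v_i\rangle\Big)^2.$$
The Fisher information of the whole prompt is $J=(N/C)I+M\mathcal I$.

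### 3.3 Chain-of-Thought Prompting for Augmented ICL

The prompt has one token per sample, followed by a reasoning block of $C$ tokens. Each CoT step runs the transformer and appends the last $C$ output columns to its input.

A data token stores $x_j$ and its one-hot label, which is zero if hidden. Token $i$ of reasoning block $t$ stores $e_i$, an estimate $\hat\mu_i^{(t)}$, a vector $u_i^{(t)}\in\mathbb R^d$, the counter $t$ and a switching time $T_0$. Every token also has a constant coordinate $1$, flags for its type (labeled, unlabeled or reasoning), and scratch coordinates. Unused coordinates are zero.

Write $\hat{\mathbf M}^{(t)}=[\hat\mu_1^{(t)},\dots,\hat\mu_C^{(t)}]$ and $U^{(t)}=[u_1^{(t)},\dots,u_r^{(t)}]$, with $u_i^{(t)}=0$ for $i>r$. Initially $\hat{\mathbf M}^{(0)}=0$, and $U^{(0)}$ is a uniformly random orthonormal frame independent of the data. After $t$ steps, the prediction for sample $j>N$ is
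$$\hat y_j=\arg\min_i\|x_j-\hat\mu_i^{(t)}\|.$$

## 4 Expressiveness with CoT Prompting for Augmented ICL

Let $n_i$ be the number of labeled samples of class $i$, let $\bar x_i$ be their average, and let $S=M^{-1}\sum_{j>N}x_jx_j^\top$. Given $a_1,\dots,a_m>0$ and $c_1,\dots,c_m\in\mathbb R$, define two kernels on $\mathbb R^r$:
$$k_0(v)=\sum_{h=1}^mc_h(1+a_h)^{r/2}e^{-a_h\|v\|^2/2},\qquad k_1(v)=\sum_{h=1}^mc_h(1+a_h)^{r/2+1}e^{-a_h\|v\|^2/2}\,v.$$

**Theorem 1.** *For any $\gamma>0$ and $(a_h,c_h)_{h\le m}$, there is a four-layer transformer with seven linear heads, $m+1$ softmax heads and token dimension $O(d+mC)$ that performs the following updates for all $N,M\ge1$. With $U=U^{(t)}$ and $q_i=U^\top\bar x_i$,*
$$U^{(t+1)}=\tfrac12W(3I-W^\top W),\qquad W=(I+\gamma S)U,\tag{1}$$
$$\hat\mu_i^{(t+1)}=U\left[q_i+\frac{\sum_{j>N}k_1(U^\top x_j-q_i)}{\sum_{j>N}k_0(U^\top x_j-q_i)}\right]\qquad\text{if }t\le T_0,\tag{2}$$
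$$\hat\mu_i^{(t+1)}=\hat\mu_i^{(t)}+\frac1n\sum_{j=1}^np_{ij}(\hat{\mathbf M}^{(t)})\,(x_j-\hat\mu_i^{(t)})\qquad\text{if }t>T_0.\tag{3}$$

The first layer forms the labeled averages, and the second projects onto $U$. The third evaluates the kernels and the posteriors, and the fourth assembles the updates. Appendix A.1 gives the details. The three updates have the following roles.

**Finding the subspace.** Update (1) is subspace iteration with a Newton–Schulz step that keeps the columns nearly orthonormal (Björck and Bowie, 1971). It uses no labels. Projecting $\bar x_i$ onto $U$ therefore reduces its noise from $d$ dimensions to at most $C$.

**Retrieving the means.** For $v\sim\mathcal N(w,I_r)$, completing the square gives
$$\mathbb E\Big[(1+a)^{r/2}e^{-a\|v\|^2/2}\,\big(1,\ (1+a)v\big)\Big]=e^{-b\|w\|^2/2}\,(1,\ w),\qquad b=\frac a{1+a}.\tag{4}$$
Thus attention to the noisy samples at inverse temperature $a$ acts as attention to the true means at inverse temperature $b$.

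Since $b<1$, one such head blurs nearby means together. However, the right side of (4) is an entire function of $b$. We choose the $c_h$ to extrapolate it from $m$ values in $(0,1/2]$ to a large value $\beta$. Update (2) then returns approximately the mean whose projection is nearest to $q_i$.

**Refining the estimate.** Update (3) is the gradient EM step of Liu and Yang with two changes. The step size is constant, and the labeled samples enter every step.

**Theorem 2 (Class Mean Estimation Error).** *There are $m\le\mathrm{poly}$, $\gamma$, $(a_h,c_h)$ and $K$, all depending only on $(C,R,\Delta_0)$, for which the transformer of Theorem 1 has the following property. Let $d\ge1$, $\mathbf M\in\mathcal M$ and $\epsilon\in(0,1/2]$. Suppose that*
$$N\ge C\Big(1+\frac9{\Delta^2}\Big)\log\frac{2C^2}\epsilon,\qquad M\ge K\Big(d+\log\frac1\epsilon\Big),\qquad T_0\ge K\log\frac d\epsilon,\qquad t\ge T_0+K\log n.$$
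*Put $\delta^2=(d+\log(1/\epsilon))/(N+M)$. With probability at least $1-\epsilon$,*
$$\|\hat{\mathbf M}^{(t)}-\mathbf M\|_F^2\le K\delta^2\qquad\text{and}\qquad\|\hat{\mathbf M}^{(t)}-\mathbf M-Z\|_F\le K\delta^2,\tag{5}$$
*where $Z$ is a centered random vector with covariance $J^{-1}$. Consequently,*
$$\mathbb E\min\{\|\hat{\mathbf M}^{(t)}-\mathbf M\|_F^2,\,4\}\le\Big(\sqrt{\operatorname{tr}J^{-1}}+K\delta^2\Big)^2+4\epsilon.\tag{6}$$

*Proof sketch.* **Step 1** bounds the Fisher information from below at every positive separation. **Step 2** shows that (3) contracts on a ball around $\mathbf M$ whose radius does not depend on $d$, and expands its fixed point to first order. **Step 3** shows that (1) captures all the means, with no eigengap assumption. **Step 4** shows that (2) lands in the ball whenever each projected query is bounded and is closer to its own mean than to the others by a small margin. The number of labels matters only for this last event. The full proof is in Appendix A.2.

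**Corollary 1 (Label Prediction Error Bound).** *Let $\mathcal R^*$ be the Bayes error when $\mathbf M$ is known. Under the conditions of Theorem 2, every unlabeled sample $j$ in the prompt satisfies*
$$\mathbb P(\hat y_j\ne y_j)-\mathcal R^*\le\frac{Kd}{N+M}+\epsilon.$$

**Remark 1 (The leading term).** We always have $\operatorname{tr}J^{-1}\ge C^2d/n$. Fix $(C,R,\Delta_0)$, take $\epsilon=n^{-2}$ and let $d/n\to0$. Then $O(\log n)$ labels suffice, and the right side of (6) is $(1+o(1))\operatorname{tr}J^{-1}$. If $\Delta^2\ge8\log(48C)$, Lemma 1 gives $\operatorname{tr}J^{-1}\le2C^2d/n$. This is within a factor of two of the bound with all $n$ labels revealed.

**Remark 2 (One label per class).** If the prompt has exactly $N/C\ge1$ labels in each class, the condition on $N$ can be replaced by $N/C\ge9\Delta^{-2}\log(2C^2/\epsilon)$. Hence one label per class suffices in every dimension once $\Delta\ge3\sqrt{\log(2C^2/\epsilon)}$.

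## 5 Lower Bounds for Augmented ICL

The next theorem applies to all estimators, whether or not they are transformers. It is proved in Appendix B.

**Theorem 3 (Optimality).**

*(i) Let $C\ge3$ and $\epsilon\le1/2$. Let $\mathbf M$ have separation $\Delta$, attained by $\lfloor C/2\rfloor$ disjoint pairs of means, as for equally spaced points on a line. Suppose an estimator satisfies $\|\hat{\mathbf M}-\mathbf M'\|_F<\Delta/2$ with probability at least $1-\epsilon$ under every column permutation $\mathbf M'$ of $\mathbf M$. Then, for any number of unlabeled samples,*
$$N\ge\frac C4\max\Big\{1,\frac4{\Delta^2}\Big\}\log\frac C{24\epsilon}.$$

*(ii) Let $\mathbf M\in\mathcal M$, $n\ge d$ and $s=(d/n)^{1/3}$. Every estimator satisfies*
$$\sup_{\|\mathbf M'-\mathbf M\|_F\le s}\mathbb E_{\mathbf M'}\min\{\|\hat{\mathbf M}-\mathbf M'\|_F^2,\,4\}\ge\frac{\operatorname{tr}J^{-1}}{1+Ks}.$$

*(iii) For $d=1$ and $\mu_i=(i-1)/C$, we have $\operatorname{tr}\mathcal I^{-1}\ge(C/2)^C/(e^2C)$.*

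For $\epsilon\le1/24$, part (i) matches the label condition of Theorem 2 up to an absolute factor. Part (ii) matches the leading term of (6). Since $n\operatorname{tr}J^{-1}\to\operatorname{tr}\mathcal I^{-1}$ as $M/N\to\infty$, parts (ii) and (iii) show that the constant multiplying $d/n$ can be exponentially large for every estimator when the classes overlap heavily.

## 6 Conclusion

A four-layer transformer can estimate Gaussian class means efficiently, with a logarithmic chain of thought and an order-optimal number of labels. The construction has costs. It uses polynomially many heads and exact arithmetic with large signed weights, and we have not optimized the constant $K$ in the thresholds for $M$ and $t$. Whether gradient training finds the extrapolating heads remains open.

# Supplementary Materials

## A Proof of Expressiveness

### A.1 Proof of Theorem 1

We specify a head by its score and its value, with primes marking the coordinates of the key token. Every score below is bilinear in the two tokens and every value is linear in the key token, so Definition 1 realizes them. Each head writes to its own scratch coordinates. Let $f$ be the flag for unlabeled tokens, $\mathbf y$ the one-hot label slot and $e$ the class slot of reasoning tokens. The input contains blocks $0,\dots,t$.

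**Layer 1 (linear).** The first head has score $1$ and the type flags as its value. It gives every token the counts $N$, $M$ and $C(t+1)$. The second has score $\langle e,\mathbf y'\rangle$ and value $(x',1)$. It gives the reasoning tokens of class $i$ the pair $(n_i\bar x_i,n_i)$.

The MLP sets $e,\hat\mu,u$ to zero in reasoning tokens whose counter is below $t$. These slots are now nonzero only in the last block, whose tokens we call *active*. The MLP also stores $\|\hat\mu\|^2$, $fx$ and a vector $\tilde x$, equal to $x_j$ in data token $j$ and to $\bar x_i$ in active token $i$.

**Layer 2 (linear).** The first head has score $\langle\tilde x,u'\rangle$ and value $e'$. It returns $z=U^\top\tilde x$, padded with zeros. The second has score $\langle u,f'x'\rangle$ and value $x'$, and returns $MSu$. The MLP stores $w=u+\gamma Su$, $\|z\|^2$, $fz$ and $f\|z\|^2$.

**Layer 3 (softmax).** One head has score $\langle x,\hat\mu'\rangle-\|\hat\mu'\|^2/2$ and value $e'$. Only active tokens have nonzero values. Its output at data token $j$ is therefore a positive multiple of $(p_i(x_j;\hat{\mathbf M}^{(t)}))_i$. The MLP divides by the sum of the entries and stores the result in a slot $p$. It instead sets $p=\mathbf y$ in labeled tokens and $p=0$ in reasoning tokens.

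Head $h\in[m]$ has score $-a_hf'\|z'-z\|^2/2$, which is bilinear in $(z,\|z\|^2,1)$ and $(f'z',f',f'\|z'\|^2)$. Its value is $(f',f'z',1-f')$. Put $E_j=\exp(-a_h\|U^\top x_j-q_i\|^2/2)$. The output at active token $i$ is a positive multiple of
$$\Big(\sum_{j>N}E_j,\ \ \sum_{j>N}E_jU^\top x_j,\ \ N+C(t+1)\Big).$$
The last entry is known from Layer 1, so the MLP recovers the first two. Combining the heads, it computes the bracket in (2) and stores it as $s_i$.

**Layer 4 (linear).** The three heads act at active token $i$ as follows.

| Score | Value | Output |
|---|---|---|
| $\langle w,w'\rangle$ | $w'$ | $WW^\top w_i$ |
| $\langle s,e'\rangle$ | $u'$ | $Us_i$ |
| $\langle e,p'\rangle$ | $(x',1)$ | $(\sum_jp_{ij}x_j,\ \sum_jp_{ij})$ |

The MLP sets $u_i\leftarrow(3w_i-WW^\top w_i)/2$, which is (1). It updates $\hat\mu_i$ by (2) or (3) after comparing $t$ with $T_0$. It then increments the counter and clears the scratch coordinates. ∎

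### A.2 Proof of Theorem 2

**Step 1: The Fisher information is bounded below at every separation.**

**Lemma 1.** *Let $\lambda=C^{-3}\exp(-(1+\pi C/\Delta_0)^2)$. For $\mathbf M\in\mathcal M$, we have $\lambda I\preceq\mathcal I\preceq I/C$, and hence $\lambda I\preceq J/n\preceq I/C$. Moreover,*
$$\mathcal I\succeq C^{-1}\big(1-2\sqrt{3C}\,e^{-\Delta^2/16}\big)I.$$

*Proof.* Let $\|V\|_F=1$, $\xi_i=\langle x-\mu_i,v_i\rangle$, $p_i=p_i(x;\mathbf M)$ and $\xi=\sum_ip_i\xi_i$. We repeatedly use Bayes' rule in the form $\mathbb E[p_iF(x)]=C^{-1}\mathbb EF(\mu_i+\varepsilon)$. It gives $\mathbb E\xi^2\le\mathbb E\sum_ip_i\xi_i^2=1/C$.

For the lower bound, choose $i$ with $\|v_i\|\ge C^{-1/2}$ and define
$$\tau(\mu)=\sin\Big\langle\mu-\mu_i,\frac{v_i}{\|v_i\|}\Big\rangle\prod_{k\ne i}\sin^2\Big(\frac\pi2\,\frac{\langle\mu-\mu_k,\mu_i-\mu_k\rangle}{\|\mu_i-\mu_k\|^2}\Big).$$
Then $\nabla\tau(\mu_i)=v_i/\|v_i\|$ and $\nabla\tau(\mu_k)=0$ for $k\ne i$.

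Expand $\tau$ in complex exponentials. The absolute values of the coefficients sum to at most $1$, and every frequency $\omega$ satisfies $\|\omega\|\le1+\pi C/\Delta_0$. Multiplying each coefficient by $e^{\|\omega\|^2/2}$ gives a real function $T$ with
$$\mathbb ET(\mu+\varepsilon)=\tau(\mu),\qquad\|T\|_\infty^2\le\exp((1+\pi C/\Delta_0)^2).$$
Gaussian integration by parts yields
$$\mathbb E[T(x)\xi]=\frac1C\sum_k\langle\nabla\tau(\mu_k),v_k\rangle=\frac{\|v_i\|}C\ge C^{-3/2}.$$
Cauchy–Schwarz now gives $\mathbb E\xi^2\ge\lambda$.

For the last claim we use a variance inequality that also appears in Liu and Yang:
$$\frac1C-\mathbb E\xi^2=\mathbb E\sum_{i<k}p_ip_k(\xi_i-\xi_k)^2\le\frac2C\sum_i\mathbb E_i[(1-p_i)\xi_i^2].$$
Here $\mathbb E_i$ is expectation under class $i$. Since $p_k\le\sqrt{p_k/p_i}$, we have $\mathbb E_ip_k\le e^{-\Delta^2/8}$ for $k\ne i$. Also $\mathbb E_i\xi_i^4=3\|v_i\|^4$. Cauchy–Schwarz bounds the right side by $2C^{-1}\sqrt{3C}e^{-\Delta^2/16}$. ∎

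**Step 2: Update (3) converges locally to an efficient estimator.**

Let $\ell_j(\Theta)=g_{y_j}(x_j;\Theta)$ for $j\le N$ and $\ell_j(\Theta)=\log\sum_ie^{g_i(x_j;\Theta)}$ for $j>N$. Put $\mathcal L=n^{-1}\sum_j\ell_j$. Differentiation gives $\nabla_{\theta_i}\ell_j=p_{ij}(x_j-\theta_i)$ and
$$-\nabla^2\ell_j[V,V]=\sum_ip_{ij}\|v_i\|^2-\operatorname{Var}_{i\sim p_{\cdot j}}\langle x_j-\theta_i,v_i\rangle.\tag{7}$$
Thus (3) is the map $\Phi(\Theta)=\Theta+\nabla\mathcal L(\Theta)$, and $-\nabla^2\mathcal L\preceq I$ everywhere.

The score $n\nabla\mathcal L(\mathbf M)$ is centered with covariance $J$, and $\mathbb E\nabla^2\mathcal L(\mathbf M)=-J/n$. We take $Z=nJ^{-1}\nabla\mathcal L(\mathbf M)$.

**Lemma 2.** *For any $N,M\ge0$ with $\delta\le1$, the following hold with probability at least $1-\epsilon/4$:*
$$\|\nabla\mathcal L(\mathbf M)\|_F\le K\delta,\qquad\|\nabla^2\mathcal L(\mathbf M+E)+J/n\|\le K(\delta+\|E\|_F)\quad\text{for all }\|E\|_F\le1.$$

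*Proof.* For $\|V\|_F=1$, both $\langle\nabla\ell_j(\mathbf M),V\rangle$ and $\nabla^2\ell_j(\mathbf M)[V,V]$ are at most $K(1+\|V^\top x_j\|^2)$ in absolute value. Their sub-exponential norms are therefore at most $K$. Lemma 5 gives the gradient bound and the Hessian bound at $E=0$, with probability at least $1-\epsilon/8$.

Next apply Lemma 6 to the noise vectors indexed by a set $A\subseteq[n]$ of size $k$, with $s^2=2\log(8/\epsilon)+4k\log(en/k)$. There are at most $(en/k)^k$ such sets. The total failure probability over all $k\ge1$ is thus at most $(\epsilon/8)\sum_ke^{-k}\le\epsilon/8$. The corresponding matrix of means has norm at most $R\sqrt k$. Since $u\log(e/u)\le4u^{3/4}$ on $(0,1]$, we obtain, for all $A$ simultaneously,
$$\frac1n\Big\|\sum_{j\in A}x_jx_j^\top\Big\|\le K\big(\delta^2+(|A|/n)^{3/4}\big).\tag{8}$$

Let $\alpha=\|E\|_F\le1$. Moving from $\mathbf M$ to $\mathbf M+E$ changes each logit by at most $\|E^\top x_j\|+K\alpha$. It therefore changes $p_{\cdot j}$ by at most $K(\alpha+\min\{1,\|E^\top x_j\|\})$ in $\ell_1$. Each inner product in (7) is at most $\|V^\top x_j\|+R+1$ in absolute value and changes by at most $\alpha$. Hence (7) changes by at most
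$$K\big(1+\|V^\top x_j\|^2\big)\big(\alpha+\min\{1,\|E^\top x_j\|\}\big).$$

By (8) with $A=[n]$, the term containing $\alpha$ averages to at most $K\alpha$. The same bound and Markov's inequality show that $A_s=\{j:\|E^\top x_j\|>s\}$ satisfies $|A_s|/n\le\min\{1,K\alpha^2/s^2\}$. Up to the factor $K$, the remaining term averages to
$$\int_0^1\frac1n\sum_{j\in A_s}\big(1+\|V^\top x_j\|^2\big)\,ds\le K\delta^2+K\int_0^\infty\min\Big\{1,\frac{K\alpha^2}{s^2}\Big\}^{3/4}ds\le K(\delta^2+\alpha).\qquad∎$$

**Lemma 3.** *There is $\rho\in[1/K,\Delta_0/4]$, depending only on $(C,R,\Delta_0)$, with the following property. Let $\mathcal B=\{\Theta:\|\Theta-\mathbf M\|_F\le\rho\}$. If $\delta\le1/K$, then on the event of Lemma 2:*

*(a) $\mathcal L$ is $\lambda/2$-strongly concave on $\mathcal B$, and $\Phi$ is a $(1-\lambda/2)$-contraction of $\mathcal B$ into itself.*

*(b) Its fixed point $\Theta^\circ$ maximizes $\mathcal L$ on $\mathcal B$. It satisfies $\|\Theta^\circ-\mathbf M\|_F\le K\delta$ and $\|\Theta^\circ-\mathbf M-Z\|_F\le K\delta^2$.*

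*Proof.* With $K$ from Lemma 2, take $\rho=\min\{\Delta_0/4,\lambda/(4K)\}$ and require $K\delta\le\lambda\rho/2$. Lemmas 1 and 2 give $(\lambda/2)I\preceq-\nabla^2\mathcal L\preceq I$ on $\mathcal B$. So $\Phi$ is $(1-\lambda/2)$-Lipschitz there, and
$$\|\Phi(\Theta)-\mathbf M\|_F\le(1-\lambda/2)\|\Theta-\mathbf M\|_F+K\delta\le\rho.$$
This proves (a). The fixed point is stationary, hence the maximizer, and the same inequality gives $\|\Theta^\circ-\mathbf M\|_F\le2K\delta/\lambda$.

Integrating the Hessian along the segment from $\mathbf M$ to $\Theta^\circ$ gives
$$\|\nabla\mathcal L(\mathbf M)-(J/n)(\Theta^\circ-\mathbf M)\|_F\le K\delta^2.$$
Multiplying by $nJ^{-1}$, whose norm is at most $1/\lambda$, completes (b). ∎

**Step 3: Update (1) finds a subspace that nearly contains all the means.**

The argument follows the usual analysis of randomized subspace iteration (Halko et al., 2011).

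**Lemma 4.** *Let $\kappa\in(0,1/4]$ and $\gamma=\kappa/(R^2+2)$. Suppose $M\ge K\kappa^{-4}(d+\log(1/\epsilon))$ and $T_0\ge K\kappa^{-3}\log(d/(\kappa\epsilon))$. With probability at least $1-\epsilon/8$ over $U^{(0)}$ and the unlabeled data, $\|S\|\le R^2+2$ and $U^{(T_0)}=O\Lambda$, where*
$$O^\top O=I_r,\qquad(1-\kappa)I\preceq\Lambda\preceq I,\qquad\max_i\|\mu_i-OO^\top\mu_i\|\le\kappa.$$

*Proof.* Put $B=\mathbf M\mathbf M^\top/C$ and $\eta=\kappa^2/(12C)$. By Lemma 5, $\|S-I-B\|\le\eta$ with probability at least $1-\epsilon/16$. On this event $\|S\|\le R^2+2$, so $A=I+\gamma S$ satisfies $I\preceq A\preceq(1+\kappa)I$.

If the singular values of $U$ lie in $[1-\kappa,1]$, those of $W=AU$ lie in $[1-\kappa,1+\kappa]$. Update (1) maps each such singular value $s$ to
$$s(3-s^2)/2=1-(s-1)^2(s+2)/2\in[1-2\kappa^2,1].$$
By induction, every $U^{(t)}$ has singular values in $[1-\kappa,1]$. Let $O\Lambda$ be the polar decomposition of $U^{(T_0)}$.

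Write $U^{(0)}=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ a standard Gaussian $d\times r$ matrix. Each factor $3I-W^\top W$ is invertible, so $O$ and $A^{T_0}\Gamma$ have the same range.

Let $V$ hold the top $r$ eigenvectors of $S$. Since $B$ has rank at most $r$, all other eigenvalues of $S$ are at most $1+\eta$. Let $P$ project onto the eigenvectors with eigenvalue at least $1+2\eta$. Then $\|(I-P)B(I-P)\|\le3\eta$. As $\mu_i\mu_i^\top\preceq CB$, this gives $\|(I-P)\mu_i\|\le\sqrt{3C\eta}=\kappa/2$.

Given the data, $G=V^\top\Gamma$ is a standard Gaussian $r\times r$ matrix. The vector
$$w=A^{T_0}\Gamma G^{-1}V^\top A^{-T_0}P\mu_i$$
lies in the range of $O$ and satisfies $VV^\top w=P\mu_i$. Therefore
$$\|w-P\mu_i\|\le R\|\Gamma\|\|G^{-1}\|\Big(\frac{1+\gamma(1+\eta)}{1+\gamma(1+2\eta)}\Big)^{T_0}\le R\|\Gamma\|\|G^{-1}\|e^{-\gamma\eta T_0/2}.$$

The norm of each row of $G^{-1}$ is the reciprocal of the distance from a column of $G$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so $\mathbb P(\|G^{-1}\|>s)\le r^{3/2}/s$. Together with Markov's inequality for $\|\Gamma\|_F^2$, this gives $\|\Gamma\|\|G^{-1}\|\le K\sqrt d\,\epsilon^{-3/2}$ with probability at least $1-\epsilon/16$. The condition on $T_0$ then makes $\|w-P\mu_i\|\le\kappa/2$. ∎

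**Step 4: Update (2) lands in $\mathcal B$.**

*Choice of the heads.* Set
$$D=\sqrt C+4R,\qquad\rho'=\frac\rho{\sqrt C},\qquad\beta=\frac{400}{\Delta_0^2}\log\frac{8CR}{\rho'},\qquad\sigma_0=\frac{\rho'e^{-\beta D^2/2}}{8(1+D)}.$$
Let $m$ be the least integer with $m\ge e\beta D^2$ and $(1+D)2^{-m}\le\sigma_0/2$. Since $\log(1/\rho)\le\mathrm{poly}$, we have $\beta,m\le\mathrm{poly}$. Define
$$b_h=\frac h{2m},\qquad a_h=\frac{b_h}{1-b_h},\qquad c_h=\prod_{l\ne h}\frac{\beta-b_l}{b_h-b_l}.$$
The Lagrange remainder formula, applied to $b\mapsto e^{-b\chi/2}$, gives
$$\Big|\sum_hc_he^{-b_h\chi/2}-e^{-\beta\chi/2}\Big|\le\frac{(\beta D^2/2)^m}{m!}\le2^{-m}\qquad\text{for }0\le\chi\le D^2.\tag{9}$$

We have $|c_h|\le(2m\beta)^m$ and $1/(2m)\le a_h\le1$. Hence $k=(k_0,k_1)$ is bounded and Lipschitz, with constants at most $\exp(\mathrm{poly})$. Below, $K_1$ denotes constants of this size that do not depend on the parameter $\kappa\le\Delta_0/200$, which we fix last.

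*Uniform convergence.* The matrix $U^{(T_0)}$ depends on the unlabeled data, so we need a bound that is uniform in $U$. On $\mathcal P=\{(U,q):\|U\|\le1,\ \|q\|\le D\}$, define
$$\hat F(U,q)=\frac1M\sum_{j>N}k(U^\top x_j-q),\qquad F(U,q)=\mathbb E\hat F(U,q).$$
By Cauchy–Schwarz, $M^{-1}\sum_{j>N}\|(U-U')^\top x_j\|\le\|S\|^{1/2}\|U-U'\|_F$. So $\hat F$ is $K_1$-Lipschitz when $\|S\|\le R^2+2$. The same argument applies to $F$.

The set $\mathcal P$ has a Euclidean $\kappa$-net of size at most $(1+4D/\kappa)^{(d+1)r}$. Apply Hoeffding's inequality to each coordinate at each net point. If $M\ge K_1\kappa^{-4}(d+\log(1/\epsilon))$, then on the event of Lemma 4, apart from further probability $\epsilon/8$,
$$\sup_{\mathcal P}\|\hat F-F\|\le K_1\kappa.\tag{10}$$

*The labeled data.* Condition on $U^{(0)}$ and the unlabeled data, within these events, and on $y_1,\dots,y_N$. Put $\nu_l=O^\top\mu_l$. Lemma 4 gives $\|\nu_l-\nu_i\|\ge\Delta-2\kappa\ge0.99\Delta$ for $l\ne i$.

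Update (1) does not involve the labeled samples. So, if $n_i\ge1$,
$$\bar q_i:=O^\top\bar x_i=\nu_i+\zeta_i,\qquad\zeta_i\sim\mathcal N(0,I_r/n_i).$$
Call class $i$ *good* if $n_i\ge1$, $\|\zeta_i\|\le\sqrt C+2R$, and
$$2\langle\zeta_i,\nu_l-\nu_i\rangle\le0.99\|\nu_l-\nu_i\|^2\qquad\text{for all }l\ne i.$$
The norm condition fails with probability at most $e^{-2n_iR^2}\le e^{-n_i\Delta^2/2}$, by Lemma 6 and $\Delta\le2R$. Each of the $C-1$ displayed conditions fails with probability at most $\exp(-0.99^4n_i\Delta^2/8)\le e^{-n_i\Delta^2/9}$. The conditional probability that some class is not good is therefore at most
$$C\sum_ie^{-n_i\Delta^2/9}.\tag{11}$$
This bound holds trivially if some $n_i=0$.

Now average over $n_i\sim\mathrm{Binomial}(N,1/C)$ and use $1-e^{-v}\ge v/(1+v)$. The expectation of (11) is
$$C^2\Big(1-\frac{1-e^{-\Delta^2/9}}C\Big)^N\le C^2\exp\Big(-\frac N{C(1+9/\Delta^2)}\Big)\le\frac\epsilon2.$$

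*Retrieval for a good class.* Fix a good class $i$ and put $\chi_l=\|\nu_l-\bar q_i\|^2$. Then $\|\bar q_i\|\le D$ and $\chi_l\le D^2$. For $l\ne i$,
$$\chi_l-\chi_i=\|\nu_l-\nu_i\|^2-2\langle\zeta_i,\nu_l-\nu_i\rangle\ge\Delta_0^2/200.$$
Consider attention to the true means at inverse temperature $\beta$:
$$(F_0^*,F_1^*)=\frac1C\sum_le^{-\beta\chi_l/2}\,(1,\ \nu_l-\bar q_i).$$
It satisfies $F_0^*\ge e^{-\beta D^2/2}$, $\|F_1^*\|\le DF_0^*$ and
$$\|\bar q_i+F_1^*/F_0^*-\nu_i\|\le2RC\,e^{-\beta\Delta_0^2/400}=\rho'/4.\tag{12}$$

By (4),
$$F(O,\bar q_i)=\frac1C\sum_l\Big(\sum_hc_he^{-b_h\chi_l/2}\Big)(1,\ \nu_l-\bar q_i),$$
and by (9) this is within $\sigma_0/2$ of $(F_0^*,F_1^*)$.

At step $T_0$ the transformer uses $U=O\Lambda$ and $q_i=\Lambda\bar q_i$. This pair lies in $\mathcal P$, with $\|U-O\|_F\le\sqrt C\kappa$ and $\|q_i-\bar q_i\|\le D\kappa$. Write $(\hat F_0,\hat F_1)=\hat F(U,q_i)$. By (10) and the Lipschitz bound on $F$,
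$$\|(\hat F_0,\hat F_1)-(F_0^*,F_1^*)\|\le K_1\kappa+\sigma_0/2.$$
With this value of $K_1$, fix
$$\kappa=\min\Big\{\frac{\Delta_0}{200},\ \frac{\sigma_0}{2K_1},\ \frac{\rho'}{2(D+R+1)}\Big\},$$
so that $1/\kappa\le\exp(\mathrm{poly})$. The error above is then at most $\sigma_0$. Hence $\hat F_0\ge F_0^*/2$, and
$$\Big\|\frac{\hat F_1}{\hat F_0}-\frac{F_1^*}{F_0^*}\Big\|\le\frac{2(1+D)\sigma_0}{F_0^*}\le\frac{\rho'}4.$$
Together with (12), this shows that the bracket $s_i$ in (2) satisfies $\|s_i-\nu_i\|\le\rho'/2+D\kappa$. Finally,
$$\|Us_i-\mu_i\|\le\|s_i-\nu_i\|+\|(U-O)\nu_i\|+\|O\nu_i-\mu_i\|\le\frac{\rho'}2+(D+R+1)\kappa\le\rho'.$$

**Completing the proof.** Choose $K$ in Theorem 2 large enough for the conditions of Lemmas 3 and 4 and of (10). The failure probabilities sum to $\epsilon/4+\epsilon/8+\epsilon/8+\epsilon/2=\epsilon$. Outside these events every class is good, so $\hat{\mathbf M}^{(T_0+1)}\in\mathcal B$. By Lemma 3(a), all later iterates stay in $\mathcal B$, and
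$$\|\hat{\mathbf M}^{(t)}-\Theta^\circ\|_F\le n^{-2}\qquad\text{for }t\ge T_0+1+(4/\lambda)\log n.\tag{13}$$
Lemma 3(b) now gives (5). Minkowski's inequality and $\mathbb E\|Z\|_F^2=\operatorname{tr}J^{-1}$ give (6). ∎

For Remark 2, use (11) with $n_i=N/C$. Step 2 is unchanged, because the samples remain independent and $J$ is the same.

### A.3 Proof of Corollary 1

The estimate depends on $x_j$, so we first remove that sample. Let $\tilde\Theta$ be a measurable maximizer of $\sum_{l\ne j}\ell_l$ over $\mathcal B$, and put $\alpha=\|\tilde\Theta-\mathbf M\|_F\le\rho$. Then $\tilde\Theta$ is independent of $(x_j,y_j)$.

Lemmas 2 and 3, applied to the other $n-1$ samples at any level $\epsilon'\le1/2$, give
$$\mathbb P\big(\alpha^2>K(d+\log(1/\epsilon'))/n\big)\le\epsilon'.$$
If $\epsilon'$ is too small for those lemmas to apply, the bound follows from $\alpha\le\rho$ after enlarging $K$. Integrating the tail gives $\mathbb E\alpha^2\le Kd/n$.

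Work on the success event of Appendix A.2. Strong concavity of $\mathcal L$ and first-order optimality of $\tilde\Theta$ give
$$\frac\lambda2\|\Theta^\circ-\tilde\Theta\|_F^2\le\langle\nabla\mathcal L(\tilde\Theta),\Theta^\circ-\tilde\Theta\rangle\le\frac1n\langle\nabla\ell_j(\tilde\Theta),\Theta^\circ-\tilde\Theta\rangle.$$
With (13), this yields $\|\hat{\mathbf M}^{(t)}-\tilde\Theta\|_F\le K(1+\|x_j\|)/n$. Except with probability $1/n$, we have $\|x_j\|^2\le K(d+\log n)$. The logits of $x_j$ under $\hat{\mathbf M}^{(t)}$ and $\tilde\Theta$ then differ by at most $a=K(d+\log n)/n$. Since $d\le n$, we have $a^2\le Kd/n$.

For $i\ne k$, define the true logit gap and its error by
$$G_{ik}=(g_i-g_k)(x_j;\mathbf M),\qquad X_{ik}=(g_i-g_k)(x_j;\tilde\Theta)-G_{ik}.$$
Given the prompt, $y_j$ has law $p(x_j;\mathbf M)$. Suppose the Bayes rule chooses $i$ and the transformer chooses $k\ne i$. The conditional excess error is $p_i-p_k\le G_{ik}$, and on the events above $0\le G_{ik}\le|X_{ik}|+2a$. Hence
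$$\mathbb P(\hat y_j\ne y_j)-\mathcal R^*\le\epsilon+\frac1n+\sum_{i\ne k}\mathbb E\Big[|G_{ik}|\,\mathbf 1\{|G_{ik}|\le|X_{ik}|+2a\}\Big].$$

To bound one summand, condition only on $(\tilde\Theta,y_j)$. Then $G=G_{ik}$ and $X=X_{ik}$ are jointly Gaussian, and the density of $G$ is at most $1/\Delta$. Write $X=bG+X'$ with $X'$ independent of $G$. The standard deviations of $X$ and $G$ are at most $2\alpha$ and at least $\Delta$, respectively. So $|b|\le2\alpha/\Delta\le1/2$. Also $\mathbb EX^2\le K\alpha^2$ and $\mathbb EG^2\le K$, so $\mathbb EX'^2\le K\alpha^2$.

The event in the indicator implies $|G|\le2|X'|+4a$. The conditional expectation is therefore at most
$$\Delta^{-1}\,\mathbb E(2|X'|+4a)^2\le K(\alpha^2+a^2).$$
Averaging and summing over pairs gives the corollary. ∎

## B Proof of Lower Bounds

**Part (i).** Swap the two means in each of the $\lfloor C/2\rfloor$ pairs independently with probability $1/2$. An estimate with error below $\Delta/2$ determines all the swaps. The law of the unlabeled data does not depend on them.

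Let $N_l$ count the labeled samples in pair $l$. Given the labels, the pairs are independent testing problems. Problem $l$ compares two unit-covariance Gaussians at distance $\Delta\sqrt{N_l}$. Its Bayes error is at least $\frac14e^{-N_l\Delta^2/4}$, by the inequality $\frac12\int\min(p,q)\ge\frac14(\int\sqrt{pq})^2$.

Put $u=(2/C)(1-e^{-\Delta^2/4})\le2/3$. By Lemma 8,
$$1-\epsilon\le\mathbb E\prod_l\Big(1-\tfrac14e^{-N_l\Delta^2/4}\Big)\le\Big(1-\tfrac14(1-u)^N\Big)^{\lfloor C/2\rfloor}\le\exp\Big(-\frac C{12}e^{-2uN}\Big).$$
The last step uses $\lfloor C/2\rfloor\ge C/3$ and $1-u\ge e^{-2u}$. Since $-\log(1-\epsilon)\le2\epsilon$, we get $2uN\ge\log(C/(24\epsilon))$. The claim follows from $u\le(2/C)\min\{1,\Delta^2/4\}$.

**Part (ii).** We first show that
$$\|\mathcal I(\mathbf M')-\mathcal I(\mathbf M)\|\le K\|\mathbf M'-\mathbf M\|_F\qquad\text{if }\|\mathbf M'-\mathbf M\|_F\le1.$$
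Fix a unit $V$. The two quadratic forms depend only on the projection of $x$ onto the span of the columns of $\mathbf M,\mathbf M',V$. We may therefore assume $d\le3C$. Substitute $x=\mu_y+\varepsilon$ in the definition of $\langle V,\mathcal IV\rangle$. The gradient of the integrand with respect to the means has norm at most $K(1+\|\varepsilon\|)^3$. Taking expectations proves the bound.

Project the estimator onto the ball of radius $s\le1$ around $\mathbf M$. For $\mathbf M'$ in this ball, the squared error after projection is at most the truncated loss before projection.

Let $h=s/\sqrt{Cd}$. Give the entries of $\mathbf M'-\mathbf M$ independent priors with density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. This prior is supported in the ball, and its Fisher information is $(\pi^2/h^2)I=\pi^2Cns\,I$. By the Lipschitz bound and Lemma 1,
$$\mathbb EJ(\mathbf M')+\pi^2Cns\,I\preceq J+Kns\,I\preceq(1+Ks)J.$$
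Lemma 7 completes the proof.

**Part (iii).** Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$, and take $v_i=(-1)^i\binom{C-1}{i-1}$. The function $\sum_iv_i\partial_\mu\varphi_{\mu_i}$ is a finite difference of order $C-1$ with step $1/C$. Up to sign, it equals $C^{-(C-1)}$ times an average of $\partial_\mu^C\varphi_\mu$ over $\mu\in[0,1]$.

Differentiating the identity $\int\varphi_s\varphi_t/\varphi_0=e^{st}$ gives, for such $\mu$,
$$\int\frac{(\partial_\mu^C\varphi_\mu)^2}{\varphi_0}=\sum_{l\ge0}\frac{(l+C)!}{(l!)^2}\mu^{2l}\le C!\sum_{l\ge0}\frac{2^{l+C}}{l!}=e^22^CC!.$$
The mixture density is at least $\varphi_0/C$. Jensen's inequality therefore gives
$$\langle V,\mathcal IV\rangle\le\frac1C\int\frac{(\sum_iv_i\partial_\mu\varphi_{\mu_i})^2}{\varphi_0}\le C^{1-2C}e^22^CC!\le e^2C(2/C)^C.$$
Since $\|V\|_F\ge1$, this bounds the least eigenvalue of $\mathcal I$, and the claim follows. ∎

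## C Auxiliary Lemmas

**Lemma 5** (Bernstein's inequality on a $1/4$-net; Vershynin, 2018, Sections 2.8 and 4.4). *Let $\xi_1,\dots,\xi_n$ be independent random forms on $\mathbb R^p$, either all linear or all quadratic. Suppose $\|\xi_j(v)\|_{\psi_1}\le L$ for every unit $v$. Put $\eta^2=(p+\log(1/\epsilon))/n$. For an absolute constant $c$, with probability at least $1-\epsilon$,*
$$\sup_{\|v\|=1}\Big|\frac1n\sum_j\big(\xi_j(v)-\mathbb E\xi_j(v)\big)\Big|\le cL(\eta+\eta^2).$$

**Lemma 6** (Gaussian concentration; Davidson and Szarek, 2001). *Let $G\in\mathbb R^{p\times k}$ and $g\in\mathbb R^p$ have independent standard Gaussian entries. For $s\ge0$, each of the events $\{\|G\|>\sqrt p+\sqrt k+s\}$ and $\{\|g\|>\sqrt p+s\}$ has probability at most $e^{-s^2/2}$.*

**Lemma 7** (Van Trees, 1968; Gill and Levit, 1995). *Consider a regular parametric model with continuous Fisher information $J(\theta)$. Let the prior have a continuously differentiable density on a cube that vanishes on the boundary, with finite Fisher information $J_0$. Every estimator has Bayes risk*
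$$\mathbb E\|\hat\theta-\theta\|^2\ge\operatorname{tr}\big[(\mathbb EJ(\theta)+J_0)^{-1}\big].$$

**Lemma 8** (Joag-Dev and Proschan, 1983). *If $(N_l)$ are coordinates of a multinomial vector and the functions $f_l$ are nonnegative and nondecreasing, then $\mathbb E\prod_lf_l(N_l)\le\prod_l\mathbb Ef_l(N_l)$.*
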